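\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\real{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\L{\mathcal{L}}
\def\eps{\varepsilon}

\begin{document}

\title{The Convergence of Gaussian Manifolds via a Random Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be a centered Gaussian process with $C^3$ paths on a compact manifold $M$, which induces a Riemannian metric $g$ and separates points in mean square. Krishnan, Taylor and Adler showed that the image of $M$ under the normalized vector of $k$ independent copies of $f$ converges a.s.\ to $(M,g)$ in the $C^2$ topology. We give a short, self-contained proof. A single inequality, obtained by rotating the copies at random, replaces both the Banach space strong law and the Borell-Tsirelson-Ibragimov-Sudakov inequality. We also note that the volumes of the images, although convergent, are biased.
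\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the paper \cite{KTA}, which grew out of the study of reach in \cite{AKTW}, Krishnan, Taylor and Adler proved that certain random submanifolds of high dimensional Euclidean spaces have a deterministic limit. The purpose of this note is to give a simpler proof of their theorem.

The setup is as follows, with precise assumptions given in the next section. Let $f_1,f_2,\dots$ be independent copies of a smooth, centered Gaussian process $f$ on a compact manifold $M$, and define $h^k\colon M\to\real^k$ by
\begin{equation}
h^k(x)\ =\ \frac{1}{\sqrt k}\,(f_1(x),\dots,f_k(x)).
\label{eq:embed}
\end{equation}
Suppose that $f$ has $C^3$ paths, separates points in mean square, and induces a Riemannian metric $g$. Theorem 3.1 of \cite{KTA} then says that $h^k(M)$, with the metric it inherits from $\real^k$, converges a.s.\ to $(M,g)$ in the $C^2$ topology.

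The proof in \cite{KTA} rests on two general theorems. The Borell-Tsirelson-Ibragimov-Sudakov inequality shows that the $C^2$ norm of a product of first derivatives of $f$ is integrable, and the strong law in Banach spaces \cite[Corollary 7.10]{LT} converts this into convergence. Each has a lighter substitute: Fernique's theorem \cite{Fernique} for the first, and the classical compactness proof of uniform strong laws \cite{Wald,Jennrich} for the second. The resulting argument still has two stages. One iterates a tail inequality to make a supremum integrable, and then uses dominated convergence and a strong law for suprema.

Here we never need the expectation of a supremum. If a vector in $\real^k$ is long then, with probability at least $4^{-k}$, a random rotation makes \emph{all} of its coordinates large. On the other hand, rotating $k$ independent copies of a Gaussian process gives $k$ independent copies again, and these are very unlikely to be large simultaneously. Applied to increments, this observation yields the equicontinuity of $h^k$ and its derivatives in one step. Apart from the Borel-Cantelli lemma, all that is then needed is the strong law for real valued $\chi^2$ variables.

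The idea of playing rotation invariance against independence is due to Fernique \cite{Fernique}, who rotated two copies through an angle $\pi/4$. (See \cite[Appendix A.8]{NS} for an exposition.) Our Lemma \ref{lem:rotation} is a version for $k$ copies and a random rotation. We have not found it in this form in the literature, although much finer bounds on Gaussian sample covariances are known by deeper methods; see \cite{KL}. The passage from equicontinuity to uniform convergence is, of course, standard.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} contains the theorem and its proof. Section \ref{sec:LKC}, on which nothing else depends, discusses Lipschitz-Killing curvatures, and shows that a separate assertion of \cite{KTA}, that these are unbiased, fails for the volume.

\section{Some preliminaries}
\label{sec:prelim}

Throughout, $M$ is a compact, boundaryless, $C^n$ manifold of dimension $m\geq1$, where $n\geq1$. The case of main interest is $n=3$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product.

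\subsection{Gaussian processes and the induced metric}
\label{sec:gauss}
Let $f\colon M\to\real$ be a centered Gaussian process with a.s.\ $C^n$ paths. In any chart, the partial derivatives of $f$ of order at most $n$ are a.s.\ limits of difference quotients, and so they are centered and jointly Gaussian. We assume that
\begin{equation}
g_x(X,Y)\ =\ \E\{(Xf)(x)\,(Yf)(x)\}
\label{eq:metric}
\end{equation}
is positive definite on each tangent space, and call $g$ the \emph{metric induced by $f$}. We also assume that $f$ \emph{separates points in mean square}, meaning that
\begin{equation}
\E\{(f(x)-f(y))^2\}\ >\ 0\qquad\text{whenever } x\neq y.
\label{eq:separate}
\end{equation}
Both conditions are contained in the positive definiteness and nondegeneracy assumptions of \cite{KTA}. The second is used only to show that $h^k$ is eventually injective, for which it is clearly necessary.

For any process $u$, with independent copies $u_1,u_2,\dots$, we write
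\[
\bar u^k\ =\ \frac1{\sqrt k}\,(u_1,\dots,u_k),
\]
so that $h^k=\bar f^k$.

\subsection{Convergence of manifolds}
Cover $M$ by finitely many open patches $\Omega_1,\dots,\Omega_N$, each with its closure inside the domain of a chart. We use the notion of convergence adopted in \cite{KTA}, which comes from \cite[Section 10.3]{Petersen}.

\begin{definition}
\label{def:converge}
Metrics $g^k$ on $M$ converge to $g$ in the $C^r$ topology if $\partial^\gamma g^k_{ij}\to\partial^\gamma g_{ij}$ uniformly on each patch, for all $i,j$ and all multi-indices with $|\gamma|\leq r$. Compact Riemannian manifolds $(M_k,g_k)$ converge to $(M,g)$ in the $C^r$ topology if, for all large $k$, there are diffeomorphisms $H_k\colon M\to M_k$ for which $H_k^*g_k\to g$ in this sense.
\end{definition}

\section{Convergence of Gaussian manifolds}
\label{sec:main}

\subsection{The main results}
The case $n=3$ of the following theorem is Theorem 3.1 of \cite{KTA}, and other values of $n$ are mentioned in the remarks after it. Connectedness, orientability and constant variance, which are assumed there, play no role.

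\begin{theorem}
\label{thm:main}
Let $M$ be a compact $C^n$ manifold, $n\geq1$, and let $f$ be a centered Gaussian process on $M$ with a.s.\ $C^n$ paths, which induces the Riemannian metric $g$ and satisfies \eqref{eq:separate}. Then, with probability one, $h^k$ is an embedding for all large $k$, and
\[
\left(h^k(M),\,g_E^k\right)\ \stackrel{C^{n-1}}{\longrightarrow}\ (M,g),
\]
where $g^k_E$ is the metric that $h^k(M)$ inherits from $\real^k$. The maps $H_k$ of Definition \ref{def:converge} can be taken to be the $h^k$.
\end{theorem}

\begin{corollary}
\label{cor:intrinsic}
Under the same assumptions, let $F$ be a real valued functional of the metric on $M$ that is continuous in the $C^{n-1}$ topology. Then $F((h^k)^*g_E^k)\to F(g)$ a.s.
\end{corollary}

The corollary is immediate from the theorem, which we prove after two lemmas.

\subsection{Two lemmas}
In this subsection $(T,d)$ is a compact metric space, and all processes have continuous paths. Suprema can therefore be taken over a countable dense set, so they are measurable and their laws are determined by finite dimensional distributions.

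\begin{lemma}
\label{lem:rotation}
If $u$ is a centered Gaussian process on $T$ then, for all $k\geq1$ and $t>0$,
\[
\P\Big\{\sup_T|\bar u^k|>2t\Big\}\ \leq\ \Big(4\,\P\Big\{\sup_T|u|>t\Big\}\Big)^k.
\]
\end{lemma}

\begin{proof}
Let $Q$ be a uniformly (Haar) distributed orthogonal $k\times k$ matrix, independent of the $u_\ell$, and set $(v_1,\dots,v_k)=\sqrt k\,Q\bar u^k$. We look in two ways at the event
\[
A\ =\ \Big\{\sup_T|v_\ell|>t\ \text{ for every }\ell=1,\dots,k\Big\}.
\]

First fix $Q$. The $v_\ell$ are then centered and jointly Gaussian, with $\E\{v_i(x)v_j(y)\}=\delta_{ij}\E\{u(x)u(y)\}$. They are thus independent copies of $u$, and so $\P\{A\}=(\P\{\sup_T|u|>t\})^k$.

Now fix instead paths $u_1,\dots,u_k$ for which $\sup_T|\bar u^k|>2t$, and choose $x$ with $|\bar u^k(x)|>2t$. The vector $(v_1(x),\dots,v_k(x))$ is uniformly distributed on a sphere, and so has the law of
\[
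\sqrt k\,|\bar u^k(x)|\,\frac{Z}{|Z|},
\]
where $Z$ is standard normal in $\real^k$. If $1\leq|Z_\ell|\leq2$ for every $\ell$, then $|Z|\leq2\sqrt k$, and every coordinate of this vector exceeds $t$ in absolute value. Since $\P\{1\leq|Z_1|\leq2\}=0.27\ldots>1/4$, the conditional probability of $A$ is at least $4^{-k}$. By Fubini's theorem, $\P\{A\}\geq4^{-k}\,\P\{\sup_T|\bar u^k|>2t\}$, as required.
\end{proof}

\begin{lemma}
\label{lem:uniform}
Let $u$ and $w$ be centered, jointly Gaussian processes on $T$, and let $(u_\ell,w_\ell)$ be independent copies of the pair. Then, with probability one,
\[
\langle\bar u^k(x),\bar w^k(x)\rangle\ \longrightarrow\ \E\{u(x)w(x)\},\qquad\text{uniformly in }x\in T.
\]
In particular, the limit is continuous.
\end{lemma}

\begin{proof}
Since $4\langle a,b\rangle=|a+b|^2-|a-b|^2$, we may assume that $u=w$. Write $\sigma^2(x)=\E\{u^2(x)\}$. By the ordinary strong law,
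\begin{equation}
|\bar u^k(x)|\ \longrightarrow\ \sigma(x)\qquad\text{a.s., for each fixed }x.
\label{eq:pointwise}
\end{equation}

Fix $\eps>0$. The paths of $u$ are uniformly continuous, so there is a $\delta>0$ for which
\[
\P\Big\{\sup_{d(x,y)\leq\delta}|u(x)-u(y)|>\eps\Big\}\ \leq\ \frac18.
\]
Lemma \ref{lem:rotation}, applied to the process $u(x)-u(y)$ on the compact set $\{(x,y):d(x,y)\leq\delta\}$, shows that
\begin{equation}
\sup_{d(x,y)\leq\delta}|\bar u^k(x)-\bar u^k(y)|\ \leq\ 2\eps
\label{eq:equi}
\end{equation}
with probability at least $1-2^{-k}$. By the Borel-Cantelli lemma, \eqref{eq:equi} a.s.\ holds for all large $k$. Together with \eqref{eq:pointwise}, this gives $|\sigma(x)-\sigma(y)|\leq2\eps$ whenever $d(x,y)\leq\delta$. If $S$ is a finite $\delta$-net in $T$, it follows that, a.s.\ for all large $k$,
\[
\sup_T\big|\,|\bar u^k|-\sigma\big|\ \leq\ 4\eps+\max_S\big|\,|\bar u^k|-\sigma\big|.
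\]
The last term tends to zero a.s., by \eqref{eq:pointwise}. Letting $\eps\to0$ along a sequence, we see that $|\bar u^k|\to\sigma$ uniformly, a.s. Hence $\sigma$ is continuous and bounded, and the squares also converge uniformly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $g^k$ be the pullback under $h^k$ of the Euclidean metric. In a chart, $g^k_{ij}=\langle\partial_ih^k,\partial_jh^k\rangle$. By the product rule, each $\partial^\gamma g^k_{ij}$ with $|\gamma|\leq n-1$ is a fixed, finite sum of terms
\[
\langle\partial^\alpha h^k,\partial^\beta h^k\rangle,\qquad |\alpha|,|\beta|\leq n.
\]
Lemma \ref{lem:uniform}, with $u=\partial^\alpha f$ and $w=\partial^\beta f$, shows that each such term a.s.\ converges uniformly on the closure of each patch. Thus all the $\partial^\gamma g^k_{ij}$ converge uniformly, and for $\gamma=0$ the limit is $g_{ij}$, by \eqref{eq:metric}. When functions and their derivatives converge uniformly, the limits of the derivatives are the derivatives of the limit. Therefore $g^k\to g$ in the $C^{n-1}$ topology, a.s.

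This is the required convergence, and it remains only to check that $h^k$ is eventually an embedding, a point taken as known in \cite{KTA}. One more application of Lemma \ref{lem:uniform}, with $u=w=f(x)-f(y)$, gives that a.s.
\begin{equation}
|h^k(x)-h^k(y)|^2\ \longrightarrow\ \E\{(f(x)-f(y))^2\},\qquad\text{uniformly on }M\times M.
\label{eq:chord}
\end{equation}
Fix an outcome for which both convergences hold. Since $g$ is positive definite, some $h^{k_0}$ is an immersion, and so $M$ is covered by open sets $O$ on each of which $h^{k_0}$ is injective. For $k\geq k_0$, the first $k_0$ coordinates of $h^k$ are a nonzero multiple of $h^{k_0}$, so $h^k$ is also an immersion and is injective on the same sets. The complement of $\bigcup_O(O\times O)$ in $M\times M$ is compact and misses the diagonal. On it, the continuous limit in \eqref{eq:chord} is bounded away from zero, by \eqref{eq:separate}. Hence, for all large $k$, $h^k$ is an injective immersion of a compact manifold, and so an embedding. \qed

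\medskip
It may be worth noting where the integrability required in \cite{KTA} has gone. Since $|u_1|\leq\sqrt k\,|\bar u^k|$, Lemma \ref{lem:rotation} gives $\P\{\sup_T|u|>2t\sqrt k\}\leq2^{-k}$ for all $k$, once $t$ is large enough. This is Fernique's theorem for continuous processes, which is thus a by-product of the proof rather than an ingredient.

\section{Lipschitz-Killing curvatures, and the bias of the volume}
\label{sec:LKC}

Retain the assumptions of Theorem \ref{thm:main}, with $n=3$. The main examples of intrinsic functionals in \cite{KTA} are the Lipschitz-Killing curvatures $\L_0,\dots,\L_m$, for which see \cite{AT}. Each is the integral, with respect to Riemannian volume, of a polynomial in the curvature tensor. Each is therefore continuous in the $C^2$ topology, and Corollary \ref{cor:intrinsic} recovers Example 5.1 of \cite{KTA}:
\[
\L_j(h^k(M))\ \longrightarrow\ \L_j(M)\quad\text{a.s.},\qquad 0\leq j\leq m.
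\]

Theorem 5.2 of \cite{KTA} asserts, in addition, that $\E\{\L_j(h^k(M))\}=\L_j(M)$ whenever $k$ is large enough for $h^k$ to be an a.s.\ embedding. We have not reproved this, because it fails for the volume $\L_m$. To see why, write the differential of $(f_1,\dots,f_k)$ at $x$ as a $k\times m$ matrix $B_x$, using a $g$-orthonormal basis of $T_xM$. By \eqref{eq:metric}, its columns are independent copies of a standard normal vector $Z\in\real^k$. Hadamard's inequality bounds $\sqrt{\det(B_x^TB_x)}$ by the product of their lengths, so that
\[
\E\{\L_m(h^k(M))\}\ =\ k^{-m/2}\int_M\E\Big\{\sqrt{\det(B_x^TB_x)}\Big\}\,\mathrm{Vol}_g
\ \leq\ \left(\frac{\E|Z|}{\sqrt k}\right)^m\L_m(M)\ <\ \L_m(M).
\]
The last inequality holds because $\E|Z|^2=k$ and $|Z|$ is not constant. The argument in \cite{KTA} applies the Gaussian kinematic formula, which requires unit variance, to the linear fields $x\mapsto\langle Z,x\rangle$ on $\real^k$, whose variance is $|x|^2$. None of this affects the convergence results of that paper.

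\begin{thebibliography}{99}

\bibitem{AKTW}
Adler, R. J., Krishnan, S. R., Taylor, J. E., and Weinberger, S.: Convergence of the reach for a sequence of Gaussian-embedded manifolds. arXiv:1503.01733.

\bibitem{AT}
Adler, R. J. and Taylor, J. E.: Random Fields and Geometry. \emph{Springer}, New York, 2007.

\bibitem{Fernique}
Fernique, X.: Int\'egrabilit\'e des vecteurs gaussiens. \emph{C. R. Acad. Sci. Paris S\'er. A} \textbf{270} (1970), 1698--1699.

\bibitem{Jennrich}
Jennrich, R. I.: Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} \textbf{40} (1969), 633--643.

\bibitem{KL}
Koltchinskii, V. and Lounici, K.: Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} \textbf{23} (2017), 110--133. arXiv:1405.2468.

\bibitem{KTA}
Krishnan, S. R., Taylor, J. E., and Adler, R. J.: The intrinsic geometry of some random manifolds. arXiv:1512.05622. (All references are to the arXiv version.)

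\bibitem{LT}
Ledoux, M. and Talagrand, M.: Probability in Banach Spaces. \emph{Springer-Verlag}, Berlin, 1991.

\bibitem{NS}
Nazarov, F. and Sodin, M.: Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions. arXiv:1507.02017.

\bibitem{Petersen}
Petersen, P.: Riemannian Geometry. \emph{Springer}, New York, 2006.

\bibitem{Wald}
Wald, A.: Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} \textbf{20} (1949), 595--601.

\end{thebibliography}

\end{document}
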